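# The Price of Certification in Contextual Combinatorial Conservative Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative bandit algorithm must keep its cumulative reward above a fraction $1-\alpha$ of that of a default action. In the contextual combinatorial setting the reward is a nonlinear function of mean weights and is never observed, so it has to be certified. The existing certificate learns the whole $d$-dimensional model, costs order $d^2$, and is void if the model is wrong. We determine the optimal cost of certification up to logarithmic factors. Our algorithm makes any predictive learner safe, and pays for the errors that the learner actually commits plus a certification term. With known noise variances this term grows as $\sqrt d$, or as $d$ if the contexts react to past observations, and it saturates at a dimension-free value. Safety can then be guaranteed with no model at all, at a regret cost cubic in $1/\alpha$. With unknown variances, model-free safety can force linear regret. Matching lower bounds hold even for algorithms tailored to the instance on which they are run.

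## 1 Introduction

A bandit algorithm improves its decisions by trying actions whose value it does not yet know. In a contextual combinatorial bandit, an action is a set of at most $K$ arms, and each arm comes with a feature vector in $\mathbb R^d$. The algorithm sees a noisy weight for every arm it selects. Its reward is a $P$-Lipschitz function of the *mean* weights, such as a sum, a sigmoid or a bottleneck.

Trying actions costs revenue. Zhang, Li, Liu and Zhang [25] therefore required the cumulative reward to stay above a fraction $1-\alpha$ of what a default action of value $\mu_0$ would earn. Their algorithm, CCConUCB, checks this with a lower confidence bound for every weight it has played. Let $\gamma$ be the margin by which the best action exceeds $(1-\alpha)\mu_0$. Their bound on the number of default rounds has leading term
$$\tilde O\Big(\frac{P^2d^2}{\alpha\mu_0\gamma}\Big).\tag{1}$$

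A stated aim of [25] is to handle high-dimensional contexts, and there this approach has two weaknesses. First, the check pays for learning all $d$ coordinates, even when a pretrained or much smaller model already chooses good actions. Second, moving to a smaller model forfeits the guarantee if that model is wrong. For additive rewards both problems disappear, because one can add up the observed weights. For nonlinear rewards the observations generally give no unbiased estimate of the revenue. We ask how many default rounds are needed merely to *verify* that a good learner is safe.

Our contributions are as follows. (1) We give an algorithm that wraps any learner that predicts the weights of its own actions. The algorithm is safe whatever the learner does. In (1), it replaces $d^2$ by the learner's realized error plus the quantity $d_{\rm eff}$ of Table 1. (2) We prove that all four entries of the table are optimal up to logarithmic factors. (3) We settle the model-free case $d=\infty$. With known variances, and a default action whose gap is $\alpha\mu_0$, certification adds regret $\tilde\Theta(KP^4/(\alpha\mu_0)^3)$. With unknown variances it can add regret linear in the horizon. (4) We identify the property of the reward that creates the cost, namely its distance from convexity at scale $\gamma$. With known variances, this quantity gives both an upper and a lower bound for each individual reward function.

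**Table 1.** The effective dimension $d_{\rm eff}$, where $\kappa=\gamma/P$.

| | contexts blind to observations | adaptive contexts |
|---|---|---|
| variances known | $\min\{\sqrt d,\ K/\kappa^2\}$ | $\min\{d,\ K/\kappa^2\}$ |
| variances unknown | $\sqrt d+d\min\{1,\kappa\}$ | $d$ |

## 2 Related Work

Contextual combinatorial bandits were introduced by Qin, Chen and Zhu [19]. Sharper bounds appear in [22], and general function classes are treated in [18]. The revenue constraint is due to Wu et al. [23] and was carried to linear bandits by Kazerouni et al. [13]. Yang et al. [24] showed that a cost of order $d^2$ is necessary in linear bandits when the algorithm must learn every $d$-dimensional instance. That is a cost of learning, whereas our lower bounds concern an algorithm that has nothing left to learn.

Garcelon et al. [9] certify linear rewards from their observed values. Du, Wang and Huang [7] obtain a model-free guarantee for combinatorial actions, under the additional assumption that an unbiased sample of the set's reward is observed. Deb, Ghavamzadeh and Banerjee [6] use regression oracles in a realizable model, and Cheng [5] studies uncertain baselines in a linear model. In each of these works the feedback includes an unbiased sample of the reward to be certified. To our knowledge, the cost of certifying the unobserved rewards of [25] had not been determined.

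Several of our tools come from statistics. The square-root rate for testing a mean vector is classical [11]. So are confidence balls built from an estimated loss [17, 20] and their reliance on a known variance [2]. Quadratic forms without diagonal terms are a standard way to remove unknown variances; see [14]. Estimating a nonsmooth functional without a good prediction is only possible at logarithmic rates [16, 4]. Our duality argument is in the spirit of [12], and we protect held-out data by the description-length argument of [3, 8]. Lattimore [15] showed that adaptive covariates make estimation harder, and the adaptive column of Table 1 is a counterpart for testing. The idea that verifying can be cheaper than learning is developed in [10].

## 3 Problem Formulation

There is a set $E$ of base arms and a family $\Theta^K$ of feasible subsets, each of size at most $K$. In round $t\le T$ the environment fixes mean weights $w^*_t\in[-1,1]^E$. It reveals features $x_{t,e}\in\mathbb R^d$ and possibly other side information. The algorithm plays $A_t\in\Theta^K$ and observes $w_{t,e}=w^*_{t,e}+\epsilon_{t,e}$ for $e\in A_t$. The noises of a round are drawn independently from centered 1-sub-Gaussian laws, which the environment fixes together with the weights.

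The reward is $f(A_t,w_t^*)=f_{A_t}(w^*_t|_{A_t})$. Each $f_A:[-1,1]^A\to[0,\infty)$ is known and is $P$-Lipschitz in the Euclidean norm. The default action $A_0\in\Theta^K$ has a prescribed reward $\mu_0>0$ and yields no observation, so we identify it with the empty set. The revenue constraint is
$$\sum_{s\le t}f(A_s,w_s^*)\ge(1-\alpha)\mu_0t\qquad\text{for all }t\le T.\tag{2}$$
Let $f_t^*=\max_Af(A,w^*_t)$, and suppose $0\le\Delta_{\min}\le f_t^*-\mu_0\le\Delta_{\max}$. The regret is $R(T)=\sum_t[f_t^*-f(A_t,w_t^*)]$. The margin is $\gamma=\alpha\mu_0+\Delta_{\min}$, and the algorithm does not know it.

**The trusted model.** Safety may rely on the relation $w^*_{t,e}=\theta_*^\top x_{t,e}$, with $\|\theta_*\|\le S$ and $\|x_{t,e}\|^2\le L$. We write $d=\infty$ when no relation is assumed, so that the weights are arbitrary. Two further distinctions give the four settings of Table 1.

- **Variances.** They are *known* if the noise variances $\sigma^2_{t,e}$ are revealed with the features.
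- **Contexts.** An environment is *blind* if its choices depend only on its own randomness and on past actions. This includes i.i.d. and oblivious contexts. An *adaptive* environment may also use past observations.

An algorithm is *$\delta$-safe* in a setting if (2) holds with probability at least $1-\delta$ in every environment of that setting.

**The learner.** When called in round $t$, a learner returns an action $B_t$ and a prediction $v_t\in[-1,1]^{B_t}$. Its error is $u_t=w_t^*|_{B_t}-v_t$. Let $N_t$ be the set of rounds up to $t$ in which it was called, and let $n_t=|N_t|$. Its *realized error* $\Gamma$ is the smallest number such that, for all $t\le T$,
$$\sum_{s\in N_t}\|u_s\|^2\le\Gamma,\qquad \sum_{s\in N_t}\big[f_s^*-f(B_s,w^*_s)\big]\le P\sqrt{\Gamma n_t}.\tag{3}$$
We assume nothing about $\Gamma$, and the algorithm does not know it.

Throughout, $c$ and $C$ denote positive absolute constants, and $0\cdot\infty=0$.

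## 4 Algorithms

The algorithm bounds the reward from below by a quadratic centered at the prediction. Half of the observations train the learner and estimate the linear part. The other half are held out to audit the quadratic part.

For a random vector $W$, write $\operatorname{Var}W=\mathbb E\|W-\mathbb EW\|^2$. The *curvature at scale $a>0$*, denoted $\Lambda(a)$, is the least $\lambda\ge0$ such that
$$f_A(\mathbb EW)-\mathbb Ef_A(W)\le a+\lambda\operatorname{Var}W\tag{4}$$
for every $A$ and every random $W\in[-1,1]^A$. It is nonincreasing in $a$. The left side of (4) is at most $P\sqrt{\operatorname{Var}W}$, so
$$\Lambda(a)\le P^2/(4a),\qquad \Lambda(P\sqrt K)=0.$$
Convex rewards have $\Lambda=0$. Rewards with $H$-Lipschitz gradients have $\Lambda\le H/2$.

Let $\mathcal S$ contain the scales $2^{-j}P\sqrt K$ for $j=0,1,\dots$, down to the first one that is at most $\alpha\mu_0/4$. Put
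$$\ell=C\log^2\big(4KT|\mathcal S|(1+LS^2)/\delta\big),$$
with $C$ large and with $LS^2$ omitted when $d=\infty$.

For each scale $a$, Lemma 1 below attaches a slope $g^a_s$ to $(B_s,v_s)$. Let $c_{s,e}\in\{0,1\}$ indicate that entry $(s,e)$ is used for training, and define
$$G_s^a=2\sum_{e\in B_s}c_{s,e}\,g^a_{s,e}(w_{s,e}-v_{s,e}).$$
The certified revenue of the rounds in $N_t$ is
$$\psi_t=\max_{a\in\mathcal S}\Big\{\sum_{s\in N_t}\big[f_{B_s}(v_s)-a+G^a_s\big]-p_t(a)\Big\}-20P\ell\sqrt{n_t},$$
where
$$p_t(a)=8\Lambda(a)Q_t+32\,\iota\,d\min\{\Lambda(a),P\}.$$
Here $\iota=1$ in the blind setting with unknown variances, and $\iota=0$ otherwise. The level $Q_t$ is computed from an audit statistic $Z_t$ and a tolerance $\rho$, which are specified after the algorithm.

> **Algorithm 1: Audited conservative play**
>
> Start with $N_0=D_0=\emptyset$ and $Q_0=1$. For $t=1,\dots,T$:
>
> 1. If $\psi_{t-1}+|D_{t-1}|\mu_0<(1-\alpha)\mu_0t$, play $A_0$ and add $t$ to $D$.
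> 2. Otherwise obtain $(B_t,v_t)$ from the learner, play $B_t$, and add $t$ to $N$. Draw independent fair bits $c_{t,e}$ for $e\in B_t$. Pass the entries with $c_{t,e}=1$ to the learner, and keep the others for the audit.
> 3. Compute $Z_t$ from the $m_t$ audit entries collected so far. Let $Q_t$ be the least power of two that is at least $Q_{t-1}$ and at least $\min\{2Z_t+2\rho(m_t),\,8KT\}$.

The audit influences the play only through $Q_t$, which changes at most $\lceil\log_2(8KT)\rceil$ times.

To describe $Z_t$, stack the $m=m_t$ audit entries. This gives observations $y$, predictions $v$, errors $u$, noises $\epsilon$, residuals $r=y-v=u+\epsilon$, and a feature matrix $X$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the column space of $X$, with $\Pi=I$ if $d=\infty$.

### 4.1 Learning with Noise Variances Known

For blind contexts, take
$$Z_t=\|(I-\Pi)v\|^2+r^\top\Pi r-\sum_i\Pi_{ii}\sigma_i^2,\qquad\rho(m)=C\ell\sqrt{\min\{m,d\}}.$$
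For adaptive contexts, take $\rho(m)=C\ell\min\{\sqrt m,d\}$. If $\sqrt m\le d$, use $Z_t=\|r\|^2-\sum_i\sigma_i^2$. Otherwise use $Z_t=\|X\hat\theta-v\|^2$, where $\hat\theta=(S^{-2}I+X^\top X)^{-1}X^\top y$.

### 4.2 Learning with Noise Variances Unknown

For blind contexts, we remove the diagonal of the quadratic form:
$$Z_t=2\|(I-\Pi)v\|^2+r^\top(\Pi-\operatorname{diag}\Pi)r,\qquad\rho(m)=C\ell\sqrt{\min\{m,d\}}.$$
This statistic can miss errors on entries of high leverage, and the second term of $p_t(a)$ pays for them. For adaptive contexts, take $Z_t=\|X\hat\theta-v\|^2$ and $\rho(m)=C\ell d$, with $Z_t=0$ if $d=\infty$.

## 5 Regret Analysis

We first convert (4) into a pointwise bound. Write $\phi_a(z)=\min\{\Lambda(a)z^2,4P\}$.

**Lemma 1.** *For every $A$, $v\in[-1,1]^A$ and $a>0$, there is a vector $g$ with $\|g\|\le P$ such that, for all $w\in[-1,1]^A$,*
$$f_A(w)\ge f_A(v)-a+\langle g,w-v\rangle-\sum_{e\in A}\phi_a(w_e-v_e).$$

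*Proof.* Let $\lambda=\Lambda(a)$. The laws of $W$ on the cube form a weakly compact convex set. The minimax theorem therefore gives
$$\max_{\|g\|\le P}\min_W\mathbb E\big[f_A(W)+\lambda\|W-v\|^2-\langle g,W-v\rangle\big]=\min_W\big\{\mathbb Ef_A(W)+\lambda\mathbb E\|W-v\|^2+P\|\mathbb EW-v\|\big\}.$$
By (4), the expression in braces is at least $f_A(\mathbb EW)-a+P\|\mathbb EW-v\|\ge f_A(v)-a$. Hence some $g$ satisfies, for all $w'$,
$$f_A(w')\ge f_A(v)-a+\langle g,w'-v\rangle-\lambda\|w'-v\|^2.$$
Given $w$, let $J=\{e:\lambda(w_e-v_e)^2>4P\}$. Let $w'$ agree with $v$ on $J$ and with $w$ elsewhere. Replacing $w'$ by $w$ in $f_A$ and in the linear term costs at most $2P\|w-w'\|\le4P|J|$. ∎

Next we show that the audit is accurate, although its own results decide which data are collected. Define its target by $q_t=\|u\|^2$ when $\iota=0$, and by
$$q_t=\|(I-\Pi)u\|^2+\sum_i(1-\Pi_{ii})u_i^2\qquad\text{when }\iota=1.$$

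**Lemma 2.** *In each of the four settings, with probability at least $1-\delta/2$, for all $t\le T$,*
$$q_t\le Q_t\le1+12\Gamma+8\rho(Kn_t).$$

The proof is in Appendix A. The two lemmas give a two-sided bound on the certificate, proved in Appendix B.

**Lemma 3.** *Let $F_t=\sum_{s\in N_t}f(B_s,w_s^*)$. With probability at least $1-\delta$, the conclusion of Lemma 2 holds and, for all $t\le T$ and $a\in\mathcal S$,*
$$F_t-an_t-P(2\sqrt\Gamma+24\ell)\sqrt{n_t}-p_t(a)\ \le\ \psi_t\ \le\ F_t.$$

Define the *certification budget* $\mathcal V(\lambda)$ as follows.

| | blind | adaptive |
|---|---|---|
| variances known | $\lambda\min\{\sqrt d,\ K\lambda/\gamma\}$ | $\lambda\min\{d,\ K\lambda/\gamma\}$ |
| variances unknown | $\lambda\sqrt d+d\min\{\lambda,P\}$ | $\lambda d$ |

**Theorem 1.** *In each setting and for every learner, with probability at least $1-\delta$, Algorithm 1 satisfies (2) and*
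$$|D_T|\le\frac1\alpha+\frac{C\ell^2}{\alpha\mu_0}\Big[\frac{P^2(1+\Gamma)}\gamma+\mathcal V\big(\Lambda(\gamma/8)\big)\Big],\qquad R(T)\le P\sqrt{\Gamma T}+\Delta_{\max}|D_T|.$$
*Moreover, $\mathcal V(\Lambda(\gamma/8))\le4P^2d_{\rm eff}/\gamma$ for every $P$-Lipschitz reward.*

*Proof.* Work on the event of Lemma 3. If the learner is called in round $t$, the revenue of the earlier rounds is at least $\psi_{t-1}+|D_{t-1}|\mu_0\ge(1-\alpha)\mu_0t$, and the new reward is nonnegative. A default round preserves (2). So (2) holds by induction.

Let $t$ be the last round in $D_T$, if there is one, and let $n=n_{t-1}$. Then $t=n+|D_T|$, and the inequality in step 1 gives
$$\alpha\mu_0|D_T|<\mu_0+(1-\alpha)\mu_0n-\psi_{t-1}.$$
Let $a$ be the largest scale in $\mathcal S$ with $a\le\gamma/4$. Either $a>\gamma/8$ or $a=P\sqrt K$. In both cases $\Lambda(a)\le\lambda:=\Lambda(\gamma/8)\le2P^2/\gamma$. By (3), $F_{t-1}\ge(\mu_0+\Delta_{\min})n-P\sqrt{\Gamma n}$. Lemmas 2 and 3 now yield
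$$\begin{aligned}\alpha\mu_0|D_T|\le\mu_0&+\Big[P(3\sqrt\Gamma+24\ell)\sqrt n-\frac{\gamma n}4\Big]+\Big[64\lambda\rho(Kn)-\frac{\gamma n}4\Big]\\&+8\lambda(1+12\Gamma)+32\,\iota\,d\min\{\lambda,P\}.\end{aligned}$$

We use the inequality $b\sqrt n-\gamma n/4\le b^2/\gamma$. The first bracket and the term $8\lambda(1+12\Gamma)$ are each at most $C\ell^2P^2(1+\Gamma)/\gamma$. The second bracket is at most $C\ell\lambda\sqrt d$ for blind contexts and $C\ell\lambda d$ for adaptive ones. With known variances, $\rho(Kn)\le C\ell\sqrt{Kn}$, so this bracket is also at most $C\ell^2K\lambda^2/\gamma$.

This proves the bound on $|D_T|$. The regret bound follows from (3), and the last claim from $\lambda\le2P^2/\gamma$. ∎

Thus convex rewards need no certification budget. With known variances, smooth rewards such as sigmoids need at most $KH^2/(4\gamma)$, whatever the dimension.

The theorem allows one to learn in a small model while trusting only a large one, or none. Suppose the side information contains *working features* $z_{t,e}\in\mathbb R^{d_0}$. Use as the learner the upper confidence bound rule of [19, 25] on these features. Call the working model *correct* if $w^*_{t,e}=\vartheta^\top z_{t,e}$ for some $\vartheta$, with $\vartheta$ and $z_{t,e}$ inside known norm bounds.

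**Corollary 1.** *With this learner, Algorithm 1 is $\delta$-safe whether or not the working model is correct. If it is correct and the rewards are monotone, then with probability at least $1-3\delta$,*
$$R(T)=\tilde O\Big(P\sqrt{d_0(d_0+K)T}+\frac{\Delta_{\max}}{\alpha}+\frac{\Delta_{\max}P^2\big(d_0^2+d_0K+d_{\rm eff}\big)}{\alpha\mu_0\gamma}\Big).$$

The proof is in Appendix C. With known variances this bound remains informative when $d\ge TK$, where a bound of order $d\sqrt T$ exceeds the horizon.

## 6 Lower Bounds

Let $\Theta^K=\{A_0,B\}$ with $|B|=K$, and let $T_0$ be the number of times $A_0$ is played. For finite $d$ we take $S=\sqrt d$ and $L=2$.

Our environments repeat the current context until $B$ is played. The sequence of contexts and observations met in successive plays of $B$ can therefore be generated independently of the algorithm. In the *target* environment the weights always equal a fixed vector $v$, with $f_B(v)=\mu_0+\Delta$. There $\gamma=\alpha\mu_0+\Delta$ and $R(T)=\Delta T_0$, and the learner that always returns $(B,v)$ has $\Gamma=0$. A *decoy* is a random environment of the same setting. We write $w_j$ for its weights at the $j$th play.

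**Lemma 4.** *Let $b\ge\gamma n$. Suppose that the contexts and observations of the first $n$ plays have laws within total variation distance $1/64$ under the target and the decoy. Suppose also that, under the decoy,*
$$\Pr\Big(\sum_{j\le n}\big[f_B(v)-f_B(w_j)\big]\ge2b\Big)\ge\frac1{16}.\tag{5}$$
*If $T\ge2b/(\alpha\mu_0)$, then every $\frac1{64}$-safe algorithm has $\mathbb ET_0\ge b/(32\alpha\mu_0)$ on the target.*

*Proof.* Let $\mathcal E$ be the event that the $n$th play of $B$ occurs by time $T$, after fewer than $b/(\alpha\mu_0)$ default rounds. If $\mathcal E$ and the event in (5) both occur, the surplus in (2) at that play is less than $b+\gamma n-2b\le0$. By safety, $\mathcal E^c$ has probability at least $3/64$ under the decoy. It therefore has probability at least $1/32$ under the target. On $\mathcal E^c$ we have $T_0\ge\min\{T-n,\,b/(\alpha\mu_0)\}$. This minimum equals $b/(\alpha\mu_0)$, because $n\le b/\gamma\le b/(\alpha\mu_0)$. ∎

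To treat an arbitrary reward, we need its curvature to be witnessed by a perturbation that is small with probability one.

**Lemma 5.** *If $0<\lambda<\Lambda(a)$, there is a random $W\in[-1,1]^B$ with mean $v$ such that $\|W-v\|^2\le a/\lambda$ almost surely and $f_B(v)-\mathbb Ef_B(W)\ge a$.*

*Proof.* Let $F=f_B+\lambda\|\cdot\|^2$, and let $\check F(x)=\min\{\mathbb EF(Y):\mathbb EY=x\}$ be its convex envelope on the cube. The function $G=F-\check F$ is nonnegative and upper semicontinuous. Let $v$ maximize it. Since (4) fails for $\lambda$, we have $G(v)>a$.

Choose a finitely supported $Y$ that attains $\check F(v)$, and let $\mathcal C$ be the convex hull of its support. Then
$$\check F(v)=\mathbb EF(Y)\ge\mathbb E\check F(Y)\ge\check F(v).$$
Both inequalities are equalities. So $G$ vanishes on the support of $Y$, and $\check F$ is affine on $\mathcal C$.

Intersect $\mathcal C$ with the closed ball of radius $\sqrt{a/\lambda}$ around $v$. Write $v=\mathbb EW$ with $W$ supported on extreme points of this intersection. Because $\check F$ is affine on $\mathcal C$,
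$$f_B(v)-\mathbb Ef_B(W)=\mathbb E\big[G(v)-G(W)+\lambda\|W-v\|^2\big].$$
Each extreme point is a vertex of $\mathcal C$ or lies on the sphere. At a vertex, $G(W)=0$. On the sphere, $\lambda\|W-v\|^2=a$ and $G(W)\le G(v)$. In both cases the bracket is at least $a$. ∎

**Theorem 2.** *Let $d\ge2K$, $\mu_0\ge P\sqrt K$ and $\kappa=\gamma/P\le\sqrt K/64$. Consider the monotone $P$-Lipschitz reward*
$$f_B(w)=\mu_0+\Delta-P\|w_-\|,\qquad (w_-)_e=\max\{-w_e,0\}.$$
*In each of the four settings with $C\kappa^2\le d_{\rm eff}<\infty$, there is a single target environment, with $\theta_*=0$, on which every $\frac1{64}$-safe algorithm satisfies*
$$\mathbb ET_0\ge c\,\frac{P^2d_{\rm eff}}{\alpha\mu_0\gamma}\qquad\text{whenever }T\ge\frac{2P^2d_{\rm eff}}{\alpha\mu_0\gamma}.$$

The proof is in Appendix D. The bound matches Theorem 1 with $\Gamma=0$. In the excluded case $d_{\rm eff}<C\kappa^2$, the quantity $P^2d_{\rm eff}/(\alpha\mu_0\gamma)$ is only $O(1/\alpha)$. Every working model is correct on this target, so the term $d_{\rm eff}$ in Corollary 1 is necessary.

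Two consequences concern $d=\infty$. With known variances and $\Delta=\alpha\mu_0$, Theorems 1 and 2 give the cost $\tilde\Theta(KP^4/(\alpha\mu_0)^3)$ for small $\alpha$. With unknown variances, a model-free algorithm is safe in every finite dimension. Choosing $d$ proportional to $T$ then gives $\mathbb ER(T)\ge c\Delta T$ for all large $T$.

**Theorem 3.** *Let $f_B$ be any nonnegative $P$-Lipschitz reward and let $\gamma>0$. Put*
$$\lambda=\Lambda(4\gamma),\qquad V=\lambda\min\{\sqrt{d/K},\ \lambda/\gamma\},$$
*and assume $V\ge CP^2/\gamma$. There is a vector $v$ with $f_B(v)\ge4\gamma$ for which the following holds. Whenever $\mu_0\le f_B(v)=(1-\alpha)\mu_0+\gamma$, there is a blind target with weights $v$ and standard Gaussian noise on which every $\frac1{64}$-safe algorithm has $\mathbb ET_0\ge cV/(\alpha\mu_0)$ for all $T\ge2V/(\alpha\mu_0)$.*

The proof is in Appendix E. In this setting $V\ge\mathcal V(\Lambda(4\gamma))/K$. So the budget in Theorem 1 is correct for each individual reward, up to a factor $K$, logarithms, a constant change of scale and an additive $O(P^2/\gamma)$.

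## 7 Discussion and Conclusion

With nonlinear rewards, the cost of a revenue constraint has two parts. One pays for the learner's mistakes. The other pays for ruling out environments that resemble the predicted one but yield less. We determined the second part up to logarithmic factors. It is at most linear in the trusted dimension, and with known variances it has a dimension-free ceiling.

Three questions remain open. We assumed that $\mu_0$ is prescribed, and certifying against an unknown default would also require an upper bound on its reward. Our lower-bound environments react to actions, so the cost for fully oblivious contexts in finite dimension might be smaller. Finally, the reward-by-reward lower bound is matched only in the blind setting with known variances.

## A Proof of Lemma 2

It suffices to show that, with probability at least $1-\delta/2$,
$$|Z_t-q_t|\le q_t/2+\rho(m_t)\qquad\text{for all }t.\tag{6}$$
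Indeed, (6) gives $q_t\le2Z_t+2\rho(m_t)\le3q_t+4\rho(m_t)$. Also $q_t\le2\|u\|^2\le\min\{2\Gamma,8KT\}$, and $\rho$ is nondecreasing. Both claims then follow from the definition of $Q_t$. Inequality (6) is trivial when $m_t=0$ or $\rho=\infty$.

**Adaptive contexts.** List the audit entries in order, revealing the bits of a round before its noises. The noises then form a conditionally 1-sub-Gaussian sequence.

For the residual statistic,
$$Z_t-q_t=2\langle u,\epsilon\rangle+\sum_i(\epsilon_i^2-\sigma_i^2).$$
Ville's inequality for the supermartingales $\exp(\pm\langle u,\epsilon\rangle/2-\|u\|^2/8)$ bounds the absolute value of the first term by $q_t/2+4\ell$. This holds for all $t$, except with probability $2e^{-\ell}$. The second term is a martingale whose increments are sub-exponential with absolute constants. By Bernstein's inequality, its absolute value is at most $C(\sqrt{m\ell}+\ell)$ for all $m\le KT$, except with probability $2KTe^{-\ell}$.

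For the ridge statistic, [1, Theorem 2] gives, except with probability $e^{-\ell}$ and for all $m\le KT$,
$$\|X(\hat\theta-\theta_*)\|\le\beta:=1+\sqrt{2\ell+d\log(1+KTLS^2)}.$$
Hence $|Z_t-q_t|\le2\beta\sqrt{q_t}+\beta^2\le q_t/2+3\beta^2$, and $\beta^2\le C\ell d$. This proves (6).

**Blind contexts.** The vector of true audit weights lies in the range of $\Pi$, so $(I-\Pi)v=-(I-\Pi)u$. Put $M=\Pi$ if the variances are known, and $M=\Pi-\operatorname{diag}\Pi$ otherwise. Expanding $r=u+\epsilon$ gives, in both cases,
$$Z_t-q_t=2u^\top M\epsilon+\Big(\epsilon^\top M\epsilon-\sum_iM_{ii}\sigma_i^2\Big).$$
We have $\|M\|_{\rm op}\le1$ and $\|M\|_F^2\le\operatorname{rank}\Pi\le\min\{m,d\}$. We also have $\|Mu\|^2\le2q_t$. For unknown variances this follows from $M=(I-\operatorname{diag}\Pi)-(I-\Pi)$.

Suppose first that $u$, $M$ and the noise laws are fixed. The linear term is sub-Gaussian with variance proxy $8q_t$. Except with probability $2e^{-\ell}$, its absolute value is at most $4\sqrt{q_t\ell}\le q_t/2+8\ell$. The Hanson–Wright inequality for independent centered sub-Gaussian variables [21] bounds the absolute value of the centered quadratic form by $C(\|M\|_F\sqrt\ell+\|M\|_{\rm op}\ell)$, except with probability $2e^{-\ell}$. So (6) holds at time $t$ except with probability $4e^{-\ell}$.

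It remains to remove the dependence on the audit. Generate each noise by applying its quantile function to an independent uniform variable. Use one array of uniforms for training entries and another for audit entries.

Let $J=\lceil\log_2(8KT)\rceil$. Call a nondecreasing sequence of length $T$ in $\{1,2,4,\dots,2^J\}$ a *schedule*. There are at most $(T+1)^J$ schedules. For each one, consider the run on the same randomness in which $Q_t$ is read from that schedule.

In such a run neither the algorithm nor the blind environment uses the audit array. Conditionally on all other randomness, the audit entries, their features, their errors and their noise laws are therefore fixed. The fixed-design bound applies. So (6) holds at all times in all these runs, except with probability
$$4T(T+1)^Je^{-\ell}\le\delta/2.$$
By induction on $t$, the real run coincides with the run of the schedule that it produces. Hence (6) holds for the real run. ∎

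## B Proof of Lemma 3

We use a standard fact. If $X_i\in[0,b]$ is an adapted sequence, then with probability at least $1-e^{-\ell}$, for all $m$,
$$\sum_{i\le m}\mathbb E[X_i\mid\text{past}]\le2\sum_{i\le m}X_i+2b\ell.\tag{7}$$
To see this, note that $e^{-x}\le1-x/2$ on $[0,1]$. So $\exp\sum_i\big(\mathbb E[X_i\mid\text{past}]/(2b)-X_i/b\big)$ is a supermartingale, and Ville's inequality applies.

**Linear part.** We have
$$G_s^a-\langle g^a_s,u_s\rangle=\sum_{e\in B_s}g^a_{s,e}\big[(2c_{s,e}-1)u_{s,e}+2c_{s,e}\epsilon_{s,e}\big].$$
Since $|u_{s,e}|\le2$ and $\|g_s^a\|\le P$, this is conditionally sub-Gaussian with variance proxy $8P^2$. Take a union bound over $a$ and over the number of calls to the learner. Except with probability $2T|\mathcal S|e^{-\ell}$, for all $t$ and $a$,
$$\Big|\sum_{s\in N_t}\big[G^a_s-\langle g_s^a,u_s\rangle\big]\Big|\le4P\sqrt{n_t\ell}.\tag{8}$$

**Quadratic part.** Apply (7) to the variables $(1-c_{s,e})\phi_a(u_{s,e})\in[0,4P]$. Except with probability $|\mathcal S|e^{-\ell}$,
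$$\sum_{s\in N_t}\sum_{e\in B_s}\phi_a(u_{s,e})\le4\sum_{i\in\text{audit}}\phi_a(u_i)+16P\ell\sqrt{n_t}.$$
Here we used that both sums vanish if $n_t=0$.

If $\iota=0$, the audit sum is at most $\Lambda(a)q_t$. If $\iota=1$, the entries with $\Pi_{ii}\le1/2$ contribute at most $2\Lambda(a)q_t$. At most $2d$ entries remain, since $\operatorname{tr}\Pi\le d$. Each of them contributes at most $4\min\{\Lambda(a),P\}$. On the event of Lemma 2 we obtain
$$\sum_{s\in N_t}\sum_{e\in B_s}\phi_a(u_{s,e})\le p_t(a)+16P\ell\sqrt{n_t}.\tag{9}$$
The failure probabilities sum to at most $\delta$.

Summing Lemma 1 over $N_t$ and applying (8) and (9) gives $\psi_t\le F_t$. For the other direction, note that
$$f_{B_s}(v_s)+\langle g_s^a,u_s\rangle\ge f(B_s,w_s^*)-2P\|u_s\|.$$
Sum this over $N_t$, then use (8) and $\sum_{s\in N_t}\|u_s\|\le\sqrt{\Gamma n_t}$. ∎

## C Proof of Corollary 1

Let $\hat\vartheta$ and $V_{t-1}$ be the ridge estimate and the regularized Gram matrix of the training entries. The learner clips $\hat\vartheta^\top z_{t,e}+\beta\|z_{t,e}\|_{V_{t-1}^{-1}}$ to $[-1,1]$. It proposes the best action for these values and reports them as its predictions. Safety follows from Theorem 1.

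Suppose the working model is correct. By [1, Theorem 2], with a suitable $\beta^2=\tilde O(d_0)$ and with probability at least $1-\delta$, every clipped value lies between $w^*_{t,e}$ and $w^*_{t,e}+2\beta\|z_{t,e}\|_{V_{t-1}^{-1}}$. By monotonicity, the regret of a proposal is at most $P\|u_t\|$. Cauchy–Schwarz then gives $\Gamma\le\sum_{t\in N_T}\|u_t\|^2$. Moreover,
$$\|u_t\|^2\le4(K+\beta^2)Y_t,\qquad Y_t=\min\Big\{1,\sum_{e\in B_t}\|z_{t,e}\|^2_{V_{t-1}^{-1}}\Big\}.$$

Define $X_t$ like $Y_t$, with the sum restricted to training entries. Subadditivity and the symmetry of the bits give $\mathbb E[X_t\mid\text{past}]\ge Y_t/2$. Since $\det(I+G)\ge1+\operatorname{tr}G$ for $G\succeq0$, we have $X_t\le2\log(\det V_t/\det V_{t-1})$. So $\sum_tX_t=\tilde O(d_0)$. By (7), $\sum_tY_t=\tilde O(d_0)$ with probability at least $1-\delta$. Hence $\Gamma=\tilde O(d_0(d_0+K))$, and Theorem 1 gives the claim. ∎

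## D Proof of Theorem 2

We verify the hypotheses of Lemma 4 with $v=0$. In each construction, the target and the decoy use the same rule for choosing features. After $n$ plays all features are zero. We write $\mathbf e_i$ for the coordinate vectors.

We use two facts. First, total variation distance is at most $\frac12\sqrt{\chi^2}$. Second, let $\xi$ be a random vector with an independent copy $\xi'$. Relative to $\mathcal N(0,I)$, the mixture $\mathbb E\,\mathcal N(\xi,I)$ satisfies
$$1+\chi^2=\mathbb E\exp\langle\xi,\xi'\rangle.\tag{10}$$

For the first three settings, put
$$\eta=16\kappa/\sqrt K\le1/4,\qquad n=\lfloor c_1d_{\rm eff}/\kappa^2\rfloor,\qquad N=nK,\qquad b=\gamma n,$$
where $c_1$ is a small absolute constant. By assumption $n\ge1$, so $b$ lies between $cP^2d_{\rm eff}/\gamma$ and $P^2d_{\rm eff}/\gamma$.

Each decoy will have $N$ scalar weights that satisfy
$$|w|\le2\eta,\qquad\mathbb Ew_-\ge\eta/4.\tag{11}$$
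This implies (5). Indeed, the average $Y$ of the $N$ values $w_-/\eta$ lies in $[0,2]$ and has mean at least $1/4$. So $Y\ge1/8$ with probability at least $1/16$. The total loss is at least $PN\eta Y/\sqrt K=16\gamma nY$.

**Blind contexts, known variances.** The noise is standard Gaussian. Assign the $N$ entries cyclically to $d'=\min\{N,d\}$ coordinate vectors. Coordinate $i$ is then used $m_i\le2N/d'$ times. The decoy draws the $\theta_i$ independently and uniformly from $\{\pm\eta\}$, so (11) holds. By (10),
$$1+\chi^2=\prod_i\cosh(m_i\eta^2)\le\exp\frac{N^2\eta^4}{d'}=\exp\frac{2^{16}n^2\kappa^4}{\min\{nK,d\}}\le\exp(2^{16}c_1).$$
For small $c_1$ the total variation distance is at most $1/64$.

**Adaptive contexts.** Here the environment subtracts from each weight the evidence collected about it. With known variances, the noise is standard Gaussian. With unknown variances, each observation lies in $\{\pm1\}$ and has the weight as its mean. This noise is 1-sub-Gaussian.

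Let $m=\lfloor1/(16\eta^2)\rfloor\ge1$. Each of the $K$ arms uses its own coordinate for $m$ consecutive plays and then moves to a fresh one. One further coordinate, indexed by $0$, is shared. The dimension needed is $1+K\lceil n/m\rceil$. This is at most $d$ for small $c_1$, because $m\ge cK/\kappa^2$ and $\lfloor(d-1)/K\rfloor\ge d/(4K)$.

The decoy has $\theta_0=1$, and its other coordinates are independent and uniform on $\{\pm\eta\}$. An arm that currently uses coordinate $i$ has feature
$$\mathbf e_i-\bar\theta_i\mathbf e_0.$$
Here $\bar\theta_i$ is the posterior mean of $\theta_i$ under the decoy, given the earlier observations. This is a fixed function of those observations, so the target can use it too. The target's weights are zero and the decoy's are $w=\theta_i-\bar\theta_i$. Given the earlier observations, the $K$ decoy weights of a play are independent, centered and bounded by $2\eta$.

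We first compare the two laws. With binary observations, every observation is a fresh fair sign under both the target and the decoy. The laws are therefore identical. With Gaussian observations, (10) and Hoeffding's lemma bound the conditional second moment of each entry's likelihood ratio by $\mathbb Ee^{ww'}\le e^{8\eta^4}$. This holds for every history. Hence
$$1+\chi^2\le e^{8N\eta^4}=\exp(2^{19}n\kappa^4/K)\le\exp(2^{19}c_1),$$
which is small enough.

It remains to check (11). Given the earlier observations,
$$\mathbb E[w_-\mid\text{past}]=\frac{\eta^2-\bar\theta_i^2}{2\eta}\ge\frac{\eta-|\bar\theta_i|}2.$$
Also $\mathbb E|\bar\theta_i|=\eta\,\mathrm{TV}(\mathbb P_+,\mathbb P_-)$, where $\mathbb P_\pm$ are the laws of the earlier observations of coordinate $i$ given $\theta_i=\pm\eta$. At each step, the two possible means lie in $[-1/2,1/2]$ and differ by $2\eta$. Each step thus contributes at most $16\eta^2/3$ to the Kullback–Leibler divergence, under either noise model. The total is at most $1/3$, so Pinsker's inequality gives $\mathrm{TV}\le1/2$. This proves (11).

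**Blind contexts, unknown variances.** Suppose first that $\sqrt d\ge d\min\{1,\kappa\}$. Then $\kappa\le d^{-1/2}$, so $K/\kappa^2\ge\sqrt d$. The first construction applies with effective dimension $\sqrt d\ge d_{\rm eff}/2$.

Otherwise, let $k=\lceil256\kappa^2\rceil\le K$ and $n=\lfloor d/k\rfloor$. In every play, $k$ arms receive fresh coordinate vectors and the other arms receive the zero vector. Observations are binary, as above. The decoy draws every $\theta_i$ uniformly from $\{\pm1\}$. Under both the target and the decoy, the observations are independent fair signs.

With probability at least $1/2$, at least half of the $nk$ coordinates used are negative. The loss is then at least $Pn\sqrt k/2$. So (5) holds with $b=Pn\sqrt k/4\ge\gamma n$. Finally,
$$c\,\frac{P^2}\gamma\,d\min\{1,\kappa\}\le b\le\frac{P^2}\gamma\,d\min\{1,\kappa\},$$
and $d\min\{1,\kappa\}\ge d_{\rm eff}/2$ in this case. Lemma 4 completes the proof. ∎

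## E Proof of Theorem 3

Apply Lemma 5 with $a=4\gamma$ and curvature $\lambda/2$. This gives a vector $v$ and a centered perturbation $\zeta$ such that
$$\|\zeta\|^2\le h:=8\gamma/\lambda,\qquad f_B(v)-\mathbb Ef_B(v+\zeta)\ge4\gamma.$$
In particular $f_B(v)\ge4\gamma$. For a small absolute constant $c_1$, put
$$J=\lfloor\min\{d/K,\ c_1^2/h^2\}\rfloor,\qquad m=\lfloor c_1/(h\sqrt J)\rfloor,\qquad n=Jm.$$
Since $\lambda\le P^2/(16\gamma)$, the hypothesis gives $V/\lambda\ge CP^2/(\gamma\lambda)\ge16C$. For large $C$ it follows that $J\ge1$, that $m\ge1$, and that $cV/\lambda\le\sqrt J\le V/\lambda$. Hence $b=\gamma n$ lies between $cV$ and $V$. Enlarging $C$ if necessary, we also have $J\ge4P^2/(\gamma\lambda)$.

Use $J$ disjoint blocks of $K$ coordinates, each for $m$ consecutive plays. Every block of the target's parameter equals $v$. The decoy's blocks are independent copies of $v+\zeta$. For an independent copy $\zeta'$, the variable $\langle\zeta,\zeta'\rangle$ is centered and bounded by $h$. By (10) and Hoeffding's lemma,
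$$1+\chi^2=\big(\mathbb Ee^{m\langle\zeta,\zeta'\rangle}\big)^J\le e^{Jm^2h^2/2}\le e^{c_1^2/2}.$$
So the total variation distance is at most $1/64$.

The decoy's average loss per play has mean at least $4\gamma$. Its variance is at most $P^2h/J\le2\gamma^2$. By Chebyshev's inequality, the average loss is at least $2\gamma$ with probability at least $1/2$. This gives (5), and Lemma 4 proves the theorem. ∎
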